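\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,times}
\numberwithin{equation}{section}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathsf X}
\newcommand{\es}{\epsilon_*}
\newcommand{\tc}{t^\circ}

\begin{document}

\title[Exactly Convergent Private Observers]{Exactly Convergent Private Observers and a Critical Privacy Budget for Geometrically Decaying Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Differentially private observers are usually obtained by adding stationary noise, so their error does not vanish even when the model is exact. We show that this error floor can be removed when the deviations to be hidden start at an arbitrary time and decay like $\alpha^k$. For any uniformly observable nonlinear system whose trajectories separate at most like $\rho^k$, and any $\epsilon\ge0$ and $\delta>0$, we construct an $(\epsilon,\delta)$-differentially private observer whose error, in the absence of disturbances, almost surely converges to zero exponentially. We then study the best convergence exponent as $\delta\to0$. If $\epsilon$ exceeds $\es=\ln(1+\ln\rho/\ln(1/\alpha))$, the exponent is at least $\exp(-C\ln^2(1/\delta))$. If $\epsilon<\es$ and the system creates uncertainty at the rate $\rho$, it is at most $\exp(-c/\delta)$ for every causal mechanism. Hence $\es$ is the exact critical budget for observable unstable linear systems, and for uniformly observable chaotic hyperbolic systems with one unstable direction.
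\end{abstract}

\maketitle

\section{Introduction}

An observer is designed to make its estimation error converge to zero. A differentially private observer \cite{DMNS,LP} must also hide the effect that any individual has on the measured signal. This effect can begin at any time, so existing designs inject noise forever, at the input of the estimator, at its output, or between two stages \cite{LP,DL,YH}. Their error does not vanish, even if the model and the sensors are perfect.

For nonlinear systems, Le Ny \cite{LeNy} models the effect of an individual as a deviation that starts at an unknown time and then decays geometrically at a rate $\alpha$. He uses contraction analysis to bound the sensitivity of an observer and to calibrate the output noise, and he points out that good tracking and low sensitivity are in conflict. This leaves open whether the conflict comes from additive noise or from differential privacy itself. More generally, optimal private estimation for nonlinear systems is still described as largely open \cite{WN}.

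This paper answers the question for the deviations of \cite{LeNy}, with no restriction on the mechanism other than causality. First, the error floor is not necessary. If the system is uniformly observable and its trajectories separate at most like $\rho^k$, then for every $\epsilon\ge0$ and $\delta>0$ some $(\epsilon,\delta)$-differentially private observer converges exponentially on every disturbance-free trajectory. The privacy guarantee covers all input signals, whether or not they fit the model. Under disturbances with a known bound $\nu$, the error is eventually bounded by a power of $\nu$, with high probability at each time.

Second, the cost of privacy reappears in the speed of convergence, where it changes abruptly at the budget
\begin{equation}\label{eq:critical}
\es=\ln(1+\kappa),\qquad\text{where }\kappa=\frac{\ln\rho}{\ln(1/\alpha)}.
\end{equation}
Above $\es$, the time constant of our observer is at most quasi-polynomial in $1/\delta$. Below $\es$, the time constant of every private observer is at least exponential in $1/\delta$, provided the system creates uncertainty at the rate $\rho$, as a linear system with spectral radius $\rho$ does. The critical rate in data-rate theorems \cite{NE} involves all the unstable modes, whereas $\es$ involves only the fastest one. To our knowledge, both the exact convergence and the threshold are new.

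The number $1+\kappa$ has a simple origin. A single deviation can spoil all the predictions of a given future state that are made with lead times between $d/(1+\kappa)$ and $d$. A chain of deviations, each closer to the target by this factor, spoils all the predictions. A private observer must stop publishing accurate estimates before the chain ends. Each deviation lets it multiply its probability of stopping by about $e^\epsilon$, but divides the remaining time by $1+\kappa$.

We build on several known ideas. Releasing a stable answer without noise, after a private test of its stability, is due to Dwork and Lei \cite{DLei}, see also \cite{TS}. It is combined with the sparse vector technique \cite{DR} in \cite{BTT} to answer many queries, and with randomly shifted grids in \cite{NSV}. Our converse adapts an idea of Cohen et al.\ \cite{CLNSS}, who insert records in shrinking time windows to defeat private threshold monitors. The main new tool is a stopping rule that avoids a factor of two incurred by the natural sparse vector rule, and so reaches the threshold of the converse.

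Section \ref{sec:problem} states the problem and the results. Section \ref{sec:election} develops the stopping rule, which Section \ref{sec:observer} uses to construct the observer. Section \ref{sec:converse} proves the converse, and Section \ref{sec:examples} treats examples.

\emph{Notation:} $|\cdot|$ is the Euclidean norm, $|\cdot|_p$ is the $p$-norm, and $x^+=\max\{x,0\}$. The letters $C$ and $c$ denote positive constants that can change from line to line. We use Kirszbraun's theorem \cite{Kir}: a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.

\section{Problem Statement}\label{sec:problem}

\subsection{Observers and Differential Privacy}

Consider the model
\begin{equation}\label{eq:model}
x_{k+1}=f_k(x_k)+w_k,\qquad y_k=g_k(x_k)+v_k,\qquad k\ge0,
\end{equation}
where $\X\subset\mathbb R^n$, $f_k:\X\to\X$ and $g_k:\X\to\mathbb R^m$. A \emph{$\nu$-trajectory} is a solution that remains in $\X$ and has $|w_k|,|v_k|\le\nu$ for all $k$. We write $\phi(k;l,x)$ for the state at time $k$ of the $0$-trajectory that passes through $x$ at time $l\le k$.

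An \emph{observer} is any Markov kernel from signals $y\in(\mathbb R^m)^{\mathbb N}$ to signals $z\in(\mathbb R^n)^{\mathbb N}$ such that the law of $(z_0,\dots,z_k)$ depends only on $(y_0,\dots,y_k)$. Fix $K>0$, $0<\alpha<1$ and $p\in\{1,2\}$. Following \cite{LeNy}, two signals $y,y'$ are \emph{adjacent} if, for some $k_0\ge0$,
\begin{equation}\label{eq:adj}
y_k=y_k'\ \text{ for }k<k_0,\qquad |y_k-y'_k|_p\le K\alpha^{k-k_0}\ \text{ for }k\ge k_0.
\end{equation}
An observer is \emph{$(\epsilon,\delta)$-differentially private} if its outputs $z,z'$ on any two adjacent signals satisfy $\Prob(z\in S)\le e^\epsilon\,\Prob(z'\in S)+\delta$ for all measurable $S$.

\begin{definition}
An observer \emph{converges with exponent $\theta>0$} if, on every $0$-trajectory, $|z_k-x_k|=O(\alpha^{\theta k})$ almost surely. We denote by $\Theta(\epsilon,\delta)$ the supremum of the exponents of $(\epsilon,\delta)$-differentially private observers, with $\Theta(\epsilon,\delta)=0$ if there is none.
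\end{definition}

\subsection{Existence of Convergent Private Observers}

The first assumption is a contraction inequality in which the rate exceeds one.

\begin{assumption}\label{as:growth}
For some $\rho>1$ and $C$, we have $|\phi(k;l,x)-\phi(k;l,x')|\le C\rho^{k-l}|x-x'|$ for all $k\ge l$ and $x,x'\in\X$.
\end{assumption}

The second says that the state can be estimated when privacy is not required.

\begin{assumption}\label{as:pilot}
There is a deterministic observer $y\mapsto\bar x$ such that
\begin{enumerate}
\item[(i)] $|\bar x_k-\bar x'_k|\le C\alpha^{k-k_0}$ for $k\ge k_0$, whenever \eqref{eq:adj} holds;
\item[(ii)] $|\bar x_k-x_k|\le C_0\alpha^k+C\nu$ on every $\nu$-trajectory, where $C_0$ may depend on $x_0$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:obs}
Call the model \emph{uniformly observable} if the $g_k$ have a common Lipschitz constant and, for some $l$ and $C$, and all $k$ and $x,x'\in\X$,
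\[
|\phi(k+l;k,x)-\phi(k+l;k,x')|\le C\max_{k\le i\le k+l}|g_i(\phi(i;k,x))-g_i(\phi(i;k,x'))|.
\]
On $0$-trajectories, $x_k$ is then a Lipschitz function of $(y_{k-l},\dots,y_k)$. Define $\bar x_k$ by a Kirszbraun extension of this function, and set $\bar x_k=0$ for $k<l$. Under Assumption \ref{as:growth}, this observer satisfies Assumption \ref{as:pilot}. By \cite[Theorem 3]{LeNy}, so does any Luenberger-type observer with bounded gains that contracts on $\mathbb R^n$, in a fixed norm, at a rate smaller than $\alpha$.
\end{remark}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:growth} and \ref{as:pilot} hold, and let $\epsilon>0$. With $\es$ given by \eqref{eq:critical}, set
\begin{equation}\label{eq:L}
\mathcal L(\delta)=\begin{cases}
\delta^{-1}\ln(1/\delta)&\text{if }\epsilon\le\es,\\
\ln^2(1/\delta)&\text{if }\es<\epsilon\le2\es,\\
\ln(1/\delta)&\text{if }\epsilon>2\es.
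\end{cases}
\end{equation}
There are $C_1,\delta_1>0$, depending only on $\epsilon$ and $\kappa$, such that the following holds for $0<\delta\le\delta_1$ and $\theta=\exp(-C_1\mathcal L(\delta))$. For each $\nu\in[0,1]$ there is an $(\epsilon,\delta)$-differentially private observer that satisfies, on every $\nu$-trajectory and for all $k$,
\begin{equation}\label{eq:accuracy}
\Prob\big(|z_k-x_k|>C_2(\alpha^{\theta k}+\nu^\theta)\big)\le C_2(\alpha^{\theta k}+\nu^\theta).
\end{equation}
Here $C_2$ does not depend on $k$, $\nu$ or the disturbances. In particular, $\Theta(\epsilon,\delta)\ge\exp(-C_1\mathcal L(\delta))$.
\end{theorem}

The last assertion follows from \eqref{eq:accuracy} with $\nu=0$ and the Borel--Cantelli lemma. Since $(\epsilon,\delta)$-differential privacy implies $(0,\epsilon+\delta)$-differential privacy, the theorem also gives $\Theta(\epsilon,\delta)>0$ for \emph{all} $\epsilon\ge0$ and $\delta>0$.

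\subsection{The Critical Budget}

The converse requires that the growth at rate $\rho$ actually creates uncertainty about the state.

\begin{definition}\label{def:unpred}
Let $\rho>1$. The model is \emph{$\rho$-unpredictable} if there are a probability measure $\mu$ on $\X$ and constants $c,C>0$ with the following property. For every large $N$ there is a pair of random $0$-trajectories $x,x'$, whose initial states both have laws bounded by $C\mu$, such that almost surely
\[
|x_N-x'_N|\ge c\qquad\text{and}\qquad|x_k-x'_k|\le C\rho^{k-N}\ \text{ for }0\le k\le N.
\]
\end{definition}

\begin{theorem}\label{thm:lower}
Suppose that the $f_k$ and $g_k$ have a common Lipschitz constant and that the model is $\rho$-unpredictable. Let $\es$ be given by \eqref{eq:critical}.
\begin{enumerate}
\item[(i)] If $0\le\epsilon<\es$, there is $c>0$ such that $\Theta(\epsilon,\delta)\le\exp(-c/\delta)$ for all small $\delta>0$.
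\item[(ii)] If $\epsilon\ge\es$ and $b>0$ satisfies $b(\epsilon-\es)<\es$, then $\Theta(\epsilon,\delta)\le\delta^b$ for all small $\delta>0$.
\end{enumerate}
In particular, $\Theta(\epsilon,0)=0$ for every $\epsilon$.
\end{theorem}

For a general system, the best values of $\rho$ in the two theorems can differ. We show in Section \ref{sec:examples} that they agree in the following cases.

\begin{corollary}\label{cor:threshold}
Consider either of the following models.
\begin{enumerate}
\item[(a)] An observable linear time-invariant system on $\X=\mathbb R^n$, with spectral radius $\rho>1$.
\item[(b)] A $\mathcal C^2$ diffeomorphism of a compact submanifold of $\mathbb R^n$, restricted to an infinite hyperbolic basic set $\X$ with one-dimensional unstable bundle, and with a uniformly observable output. Here $\ln\rho$ is the largest Lyapunov exponent over all invariant measures on $\X$.
\end{enumerate}
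Then, for fixed $\epsilon$ and all small $\delta$,
\begin{align*}
c\,\delta^{-1}&\le\ln\frac1{\Theta(\epsilon,\delta)}\le C\,\delta^{-1}\ln(1/\delta)&&\text{if }0<\epsilon<\es,\\
c\ln(1/\delta)&\le\ln\frac1{\Theta(\epsilon,\delta)}\le C\ln^2(1/\delta)&&\text{if }\epsilon>\es.
\end{align*}
If $\epsilon>2\es$, the last upper bound improves to $C\ln(1/\delta)$.
\end{corollary}

\section{Elections With a Private Stopping Rule}\label{sec:election}

In our observer, past measurements vote for the cell of a fine grid that contains the current state. The winning cells are published without noise until a randomized rule stops the publication. This section studies that procedure on its own. Its constants depend only on $\kappa$ and on the parameters $\gamma,R,\sigma$ introduced below.

\subsection{Weighted Elections}

Let $d_0=1+3/\kappa$, and let $T$ be an integer such that $\Lambda:=\ln(1+T/d_0)\ge1$. An \emph{election} has voters $j=1,\dots,2T$ and rounds $t=T+1,\dots,2T$. In round $t$, each voter $j\le t$ casts a ballot $V(j,t)$ from a countable ordered set, with the weight
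\[
a_{t,j}=\int_{t-j+d_0}^{t-j+d_0+1}\frac{dx}{x}.
\]
The weights decrease with $t$, and $\sum_{j\le t}a_{t,j}\ge\Lambda$ in every round. The \emph{winner} $c_t$ is the candidate that receives the largest weight from voters not yet eliminated, with ties broken by the order. Those among them who voted for another candidate are then eliminated. Let $e_j\le\infty$ be the round in which $j$ is eliminated, and define for $1\le t\le2T$
\[
S_t=\sum_{j:\,e_j=t}a_{t,j},\qquad U_t=\sum_{j:\,e_j\le t}a_{t,j}.
\]
Thus $U_t=0$ for $t\le T$, and $U_t\le U_{t-1}+S_t$. An election is \emph{unanimous} if nobody is eliminated.

Two elections $V,V'$ are \emph{neighbors} if, for some real number $j_0$, we have $V(j,t)=V'(j,t)$ unless $j$ belongs to
\begin{equation}\label{eq:wedge}
W_t=\{1\le j\le t:\ 0\le j-j_0<\kappa(t+1-j)+2\}.
\end{equation}
The sets $W_t$ increase with $t$. Put $r_t=t+1-j_0$. For $j\in W_t$,
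\begin{equation}\label{eq:lags}
\frac{r_t-2}{1+\kappa}<t+1-j\le r_t.
\end{equation}
By the choice of $d_0$, the interval of integration in $a_{t,j}$ then lies between $(r_t+d_0)/(1+\kappa)$ and $r_t+d_0$. These intervals do not overlap, so
\begin{equation}\label{eq:weight}
\sum_{j\in W_t}a_{t,j}\le\es,\qquad a_{t,j}\le\frac{1+\kappa}{r_t}\quad\text{for }j\in W_t.
\end{equation}

Fix $\gamma>1$, and let $E_t=e^{\gamma U_t}$ and $H_t=\sum_{s=1}^tE_s$. Note that $H_T=T$. For an integer $q\ge T$, let $2^i$ be the largest power of two dividing $q$, and put $q^-=\max\{q-2^{i+1},T\}$. The \emph{score} of round $t$ is
\begin{equation}\label{eq:score}
Z_t=\max\Big\{S_t,\ \Big(\ln\frac{H_{t-1}}{H_{(t-1)^-}}-1\Big)^+\Big\}.
\end{equation}
In a unanimous election, $H_t=t$ and all scores are zero.

For the rest of this section, fix two neighbors $V,V'$, and mark the quantities of $V'$ with a prime. Given $J\ge\max\{1,2\es\}$, let $\tc$ be the first round of $V$ in which
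\begin{equation}\label{eq:cut}
Z_t\ge J\qquad\text{or}\qquad U_{t-1}\ge\Lambda-3J,
\end{equation}
with $\tc=2T+1$ if there is no such round.

\begin{lemma}\label{lem:basic}
For $t<\tc$, the winners $c_t$ and $c'_t$ agree, every voter outside $W_t$ has the same elimination history up to round $t$ in both elections, and $|U_t-U'_t|\le\es$. Over the rounds $t\le\tc$,
\[
\max_t|Z_t-Z'_t|\le2\gamma\es,\qquad\sum_t|Z_t-Z'_t|\le C\Lambda^2.
\]
\end{lemma}

\begin{proof}
Suppose that the winners agree before round $t$. A voter outside $W_t$ then enters round $t$ with the same status and the same ballot in both elections. By \eqref{eq:weight}, the weight received by any set of candidates differs by at most $\es$. In $V$, the winner receives at least $\Lambda-U_t$ and the others receive $S_t$ in total. Hence $c'_t\neq c_t$ would imply $\Lambda-U_t\le S_t+2\es$, and so $U_{t-1}\ge\Lambda-2S_t-2\es$. This is impossible for $t<\tc$, and the first sentence of the lemma follows by induction.

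The number $S_t$ is the minimum, over all candidates, of the weight received by the other candidates. Therefore $|S_t-S'_t|\le\es$ for $t\le\tc$. Since $|\ln H_t-\ln H'_t|\le\gamma\es$ for $t<\tc$, the bound on the maximum follows.

A voter $j$ contributes to $\sum_{t<\tc}|S_t-S'_t|$ only if $e_j\ne e'_j$ and $t:=\min\{e_j,e'_j\}<\tc$. In that case $j\in W_t$, so by \eqref{eq:weight} its contribution is at most $2(1+\kappa)/(j-j_0+1)$. Summing over $j$ gives at most $C\Lambda$. For the second entry of \eqref{eq:score}, the intervals $(q^-,q]$ that correspond to the same power $2^i$ are disjoint. Their entries therefore sum to at most $\ln(H_{2T}/T)\le C\Lambda$, in either election. There are at most $C\Lambda$ values of $i$.
\end{proof}

\subsection{Two Clocks}

The publication must stop before $U_t$ approaches $\Lambda$. A natural rule, in the style of the sparse vector technique, compares $\ln H_t$ with a random threshold. Its probability of stopping in a given round is governed by the increment
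\[
\ell_t=\ln\frac{H_t}{H_{t-1}}=\ln\Big(1+\frac1{G_t}\Big),\qquad G_t=\sum_{1\le s<t}e^{-\gamma(U_t-U_s)}.
\]
Passing to a neighbor can raise $U_t$ and lower $U_s$ at the same time, so $\ell_t$ is stable only up to a factor $e^{2\gamma\es}$. We remove this factor of two by discarding, for each pair $s<t$, the voters responsible for it. Fix $R\ge1$, and let $N(s,t)$ be the part of the sum $U_t$ that comes from voters with
\begin{equation}\label{eq:window}
\frac{t-s-2}{1+\kappa}<t+1-j\le(R+1)(t-s).
\end{equation}
The computation that gave \eqref{eq:weight} shows that $0\le N(s,t)\le\es+\ln(R+1)$. Define
\[
B(s,t)=U_t-N(s,t)-U_s,\qquad\hat G_t=\sum_{1\le s<t}e^{-\gamma B(s,t)},\qquad h_t=\ln\Big(1+\frac1{\hat G_t}\Big).
\]
We use repeatedly that $\ln(1+\lambda x)\le\lambda\ln(1+x)$ for $\lambda\ge1$ and $x\ge0$. Since $G_t\le\hat G_t\le CG_t$, it gives
\begin{equation}\label{eq:comparable}
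c\,\ell_t\le h_t\le\ell_t.
\end{equation}

\begin{lemma}\label{lem:pointwise}
For $s<t<\tc$, we have $|B(s,t)-B'(s,t)|\le\es+(1+\kappa)/R$. Consequently, in the rounds $t<\tc$,
\[
h_t\le e^{\gamma(\es+(1+\kappa)/R)}\,h'_t,\qquad\text{whereas}\qquad\ell_t\le e^{2\gamma\es}\,\ell'_t.
\]
\end{lemma}

\begin{proof}
If $r_s\le0$, then $W_s$ is empty and $U_s=U'_s$. By \eqref{eq:weight}, the term $U_t-N(s,t)$ changes by at most $\es$.

If $0<r_s<R(t-s)$, then $t-s<r_t<(R+1)(t-s)$. By \eqref{eq:lags}, every voter in $W_t$ satisfies \eqref{eq:window}. Hence $U_t-N(s,t)$ does not change, and $U_s$ changes by at most $\es$.

Finally, let $r_s\ge R(t-s)$. The contribution of a voter $j\in W_s$ to $B(s,t)$ lies in $\{0,-a_{s,j}\}$ if \eqref{eq:window} holds, and in $\{0,a_{t,j},a_{t,j}-a_{s,j}\}$ otherwise. In both cases it changes by at most $a_{s,j}$, and these changes sum to at most $\es$. The contribution of a voter $j\in W_t\setminus W_s$ changes by at most $a_{t,j}\le(1+\kappa)/(R(t-s))$. There are at most $t-s$ such voters, because the upper end of $W_t$ advances by at most one when $t$ increases by one.

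The bound on $h_t$ follows from the first assertion, and the bound on $\ell_t$ from Lemma \ref{lem:basic}.
\end{proof}

The increments $h_t$ no longer telescope, so their sum could be much more sensitive than $\ln H_t$. The second entry of the score \eqref{eq:score} is there to prevent this.

\begin{lemma}\label{lem:l1}
We have $\sum_{T<t<\tc}|h_t-h'_t|\le CJ$.
\end{lemma}

\begin{proof}
For $s<t$, define
\[
\pi(s,t)=\frac{E_sE_t}{H_{t-1}H_t}=E_s\Big(\frac1{H_{t-1}}-\frac1{H_t}\Big).
\]
Then, for every round $t$ and every integer $l$,
\begin{equation}\label{eq:pi}
\sum_{s<t}\pi(s,t)=\frac{E_t}{H_t}\le\ell_t,\qquad\sum_{(s,t):\,s<l\le t}\pi(s,t)\le1.
\end{equation}
By Lemma \ref{lem:pointwise}, $\ln\hat G_t$ and $\ln\hat G'_t$ are within $C$ of $\ln G_t$. The derivative of $\ln(1+e^{-x})$ is $-1/(1+e^x)$, and $1/(1+G_t)=E_t/H_t$. Hence $|h_t-h'_t|\le C(E_t/H_t)|\hat G_t-\hat G'_t|/G_t$, which gives
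\begin{equation}\label{eq:hdiff}
|h_t-h'_t|\le C\sum_{s<t}\pi(s,t)\,|B(s,t)-B'(s,t)|.
\end{equation}

\emph{Step 1: each dyadic range of $r_t$ contributes at most $C$.} Let $A\ge1$ be a power of two, and consider the rounds $t<\tc$ with $A\le r_t<2A$. For these rounds, $W_t$ is contained in the set $W$ of voters in $[j_0,j_0+2A)$, which has at most $2A$ elements. We claim that
\begin{equation}\label{eq:Bdiff}
|B(s,t)-B'(s,t)|\le\frac CA\Big(\min\{t-s,A\}+\sum_{j\in W}\big(\mathbf 1_{s<e_j\le t}+\mathbf 1_{s<e'_j\le t}\big)\Big).
\end{equation}
If $t-s\ge A/(4(1+\kappa)(R+1))$, this follows from Lemma \ref{lem:pointwise}. Otherwise $A>4$, and \eqref{eq:lags} gives, for $j\in W_t$,
\[
t+1-j>\frac A{2(1+\kappa)}>2(R+1)(t-s).
\]
Thus $N(s,t)=N'(s,t)$. Moreover, for $j\in W_t$ we have $j\le s$, $a_{t,j}\le C/A$ and $a_{s,j}-a_{t,j}\le C(t-s)/A^2$. The contribution of $j$ to $U_t-U_s$ is at most $(a_{s,j}-a_{t,j})+a_{t,j}\mathbf 1_{s<e_j\le t}$ in absolute value, and likewise in $V'$. Summing over $j\in W_t$ proves \eqref{eq:Bdiff}.

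Now $\min\{t-s,A\}$ counts the integers $l>t-A$ with $s<l\le t$. As $t$ runs over the dyadic range, these integers stay in a fixed set of size $2A$. The bracket in \eqref{eq:Bdiff} is therefore bounded by a fixed sum of at most $6A$ indicators $\mathbf 1_{s<l\le t}$. By \eqref{eq:pi} and \eqref{eq:hdiff}, the dyadic range contributes at most $C$.

\emph{Step 2: all but four ranges contribute at most $CJ$ together.} We have $h_t=h'_t$ before round $t_1=\max\{\lceil j_0\rceil,T+1\}$, and $r_{t_1}\ge1$. Put $\Delta=\tc-t_1$. If $\Delta<8$, the rounds $t_1\le t<\tc$ meet at most four dyadic ranges, and Step 1 suffices.

Otherwise choose $i\ge0$ with $\Delta/8<2^i\le\Delta/4$. Let $q-2^{i+1}$ be the largest multiple of $2^i$ that is smaller than $t_1$. Then $2^i$ divides $q$, and
\[
q^-<t_1,\qquad t_1+\Delta/8<q<\tc-1.
\]
In particular $Z_{q+1}<J$. By Lemma \ref{lem:pointwise}, \eqref{eq:pi} and \eqref{eq:hdiff},
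\[
\sum_{t=t_1}^q|h_t-h'_t|\le C\sum_{t=t_1}^q\ell_t\le C\ln\frac{H_q}{H_{q^-}}\le C(J+1).
\]
In the remaining rounds $q<t<\tc$, the number $r_t$ lies between $r_{t_1}+\Delta/8$ and $r_{t_1}+\Delta$. These rounds meet at most four dyadic ranges, to which we apply Step 1.
\end{proof}

\subsection{The Stopping Rule}

A \emph{stopping rule} decides at random in each round, from the ballots cast up to that round, either to publish the winner or to stop for good. Its \emph{transcript} is the list of published winners. The transcript is \emph{complete} if the rule never stops.

\begin{proposition}\label{prop:stop}
Let $0<\sigma\le1$, and suppose that (a) $\epsilon_0=0$, or (b) $\epsilon_0>\es$, or (c) $\epsilon_0>2\es$. Let $\mathcal L(\delta)$ be the first, second or third expression in \eqref{eq:L}, respectively. For all small $\delta$, there are an integer $T$ with $\ln T\le C\mathcal L(\delta)$ and a stopping rule with the following properties.
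\begin{enumerate}
\item[(i)] The rule never stops in a unanimous election.
\item[(ii)] Let $\mathcal P,\mathcal P'$ be the laws of the transcript in two neighboring elections. There is a measure $\tilde{\mathcal P}\le\mathcal P$, of mass at least $1-\delta$, such that $\tilde{\mathcal P}\le e^{\sigma}\mathcal P'$ on complete transcripts and $\tilde{\mathcal P}\le e^{\epsilon_0+\sigma}\mathcal P'$ on the others.
\end{enumerate}
The constant $C$ and the admissible range of $\delta$ depend only on $\kappa$, $\epsilon_0$ and $\sigma$.
\end{proposition}

\begin{proof}
\emph{Parameters.} In case (a) take $\gamma=2$ and $R=1$. In case (b) take $\gamma>1$ and $R$ such that $\gamma(\es+(1+\kappa)/R)\le\epsilon_0$. In case (c) take $\gamma>1$ such that $2\gamma\es\le\epsilon_0$, and use $\ell_t$ in place of $h_t$ below. Set
\[
\beta=\frac\sigma{12\gamma\es},\qquad J=\frac8\beta\ln\frac1\delta,\qquad Q_t=\sum_{T<s\le t}h_s.
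\]
In cases (a) and (b), let $D=CJ$ be the bound of Lemma \ref{lem:l1}. In case (c), where $Q_t=\ln(H_t/T)$, let $D=\gamma\es$. In all cases $|Q_t-Q'_t|\le D$ for $t<\tc$. Put
\[
\Gamma=\frac{6D}\delta\ \text{ in case (a)},\qquad\Gamma=2D+\frac{4D}\sigma\ln\frac2\delta\ \text{ in cases (b) and (c)}.
\]
If $U_t\ge\Lambda-3J$, then \eqref{eq:comparable} gives
\[
Q_t\ge c\ln(H_t/T)\ge c\big((\gamma-1)\Lambda-3\gamma J-\ln d_0\big).
\]
Let $T$ be the smallest integer for which $\Lambda>3J$ and the right-hand side is at least $1+\Gamma$. Then $\Lambda$ and $\ln T$ are at most $C(J+\Gamma)\le C\mathcal L(\delta)$.

The rule stops in round $\min\{\tau_1,\tau_2\}$, for two independent random times defined next. When comparing $V$ and $V'$, we merge all values of $\tau_1$ larger than $\bar t=\min\{\tc,2T\}$ into one value called \emph{late}, and likewise for $\tau_2$.

\emph{The first time.} Let $\omega_t=\delta^5(e^{\beta Z_t}-1)$ and $\Omega_t=1+\sum_{T<s\le t}\omega_s$. Define $\tau_1$ by $\Prob(\tau_1>t)=1/\Omega_t$, so that $\Prob(\tau_1=t)=\omega_t/(\Omega_{t-1}\Omega_t)$. By Lemma \ref{lem:basic}, for $t\le\bar t$,
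\[
\omega_t\le e^{\sigma/6}\omega'_t+\eta_t,\qquad\omega'_t\le e^{\sigma/6}\omega_t+\eta_t,\qquad\eta_t:=\delta^5(e^{\beta|Z_t-Z'_t|}-1),
\]
and $\sum_t\eta_t\le C\delta^5\Lambda^2\le\delta^2$ for small $\delta$. It follows that $\Omega'_t\le e^{\sigma/6}\Omega_t$ for small $\delta$, and so
\[
\Prob(\tau_1=t)\le e^{\sigma/2}\,\Prob(\tau'_1=t)+\eta_t,\qquad\Prob(\tau_1\text{ late})\le e^{\sigma/2}\,\Prob(\tau'_1\text{ late}).
\]
After removing a mass of at most $\delta^2$, the law of $\tau_1$ is thus bounded by $e^{\sigma/2}$ times the law of $\tau'_1$. Also, $Z_t\ge J$ implies $\Prob(\tau_1>t)\le\delta^2$.

\emph{The second time.} Draw a threshold $\xi\in[1,1+\Gamma]$. Its density is uniform in case (a), and proportional to $\exp(-\sigma|\xi-1-\Gamma/2|/(2D))$ in the other cases. Let $\tau_2$ be the first round $t$ with $Q_{t-1}\ge\xi$.

Consider the map that sends $(Q_{t-1},Q_t]$ affinely onto $(Q'_{t-1},Q'_t]$ for each round $t<\bar t$, and that is continued as a translation beyond $Q_{\bar t-1}$. It sends the thresholds that produce a given value of $\tau_2$ to those that produce the same value of $\tau'_2$, and it moves points by at most $D$. Remove the event that $\xi$ is within $D$ of an endpoint of $[1,1+\Gamma]$. On the remaining event, the map changes the density of $\xi$ by a factor of at most $e^{\sigma/2}$, and it multiplies lengths in $(Q_{t-1},Q_t]$ by $h'_t/h_t$.

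In cases (b) and (c), the removed event has probability at most $\delta/2$, and $h_t\le e^{\epsilon_0}h'_t$ by Lemma \ref{lem:pointwise}. In case (a), it has probability $2D/\Gamma$. There we also remove the fraction $(1-h'_t/h_t)^+$ of the mass of each interval, which costs at most $D/\Gamma$ by Lemma \ref{lem:l1}. In every case, after removing a mass of at most $\delta/2$, the law of $\tau_2$ is bounded by $e^{\epsilon_0+\sigma/2}$ times that of $\tau'_2$. On the late value, the factor is only $e^{\sigma/2}$.

\emph{Conclusion.} Take the product of the two reduced laws. If $\tc\le2T$, remove also the outcome in which both times are late. By \eqref{eq:cut} and the choice of $T$, this outcome has probability at most $\delta^2$. On all remaining outcomes, Lemma \ref{lem:basic} shows that the transcript is the same function of $(\tau_1,\tau_2)$ in both elections. The total mass removed is at most $2\delta^2+\delta/2\le\delta$, which proves (ii). In a unanimous election, $\omega_t=0$ and $Q_t\le\ln2<\xi$, which proves (i).
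\end{proof}

\section{Convergent Differentially Private Observers}\label{sec:observer}

We now prove Theorem \ref{thm:upper}. In this section, constants may also depend on the model, $K$, $\alpha$, $\epsilon$ and $\delta$, but not on $\nu$, the time or the strides defined below.

\subsection{Design}

Let $\kappa_1=2\kappa+3$ and $P=\lceil3\kappa_1\rceil$. Choose $\epsilon_0<\epsilon$ in the case of Proposition \ref{prop:stop} that corresponds to \eqref{eq:L}, and $\sigma\le1$ such that $\epsilon_0+(P+1)\sigma\le\epsilon$. Apply the proposition with $\delta/(2P+2)$ in place of $\delta$. This yields a stopping rule and an integer $T$. For a suitable $C_1$, depending only on $\epsilon$ and $\kappa$, we have $\theta=\exp(-C_1\mathcal L(\delta))\le1/(14\kappa_1T)$.

Let $u_{\min}\ge2$ be a large integer, to be fixed below. Put
\[
u_{\max}=\max\Big\{u_{\min},\ \Big\lfloor\frac{\ln(1/\nu)}{(2\kappa T+2)\ln(1/\alpha)}\Big\rfloor\Big\},
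\]
with $u_{\max}=\infty$ if $\nu=0$. Divide time into \emph{epochs} $[b_i,b_{i+1})$ with \emph{strides} $u_i$, where
\[
b_1=\lceil2\kappa_1Tu_{\min}\rceil,\qquad u_i=\min\Big\{\Big\lfloor\frac{b_i}{2\kappa_1T}\Big\rfloor,u_{\max}\Big\},\qquad b_{i+1}=b_i+Tu_i.
\]

Each epoch holds one election. In epoch $i$, with $u=u_i$, the index $j\in\{1,\dots,2T\}$ stands for the time $k(j)=b_i+(j-T-1)u$. For each round, draw independently a uniformly shifted cubic grid in $\mathbb R^n$ with side $(\alpha/\rho)^u$. Extend each map $\phi(k;l,\cdot)$ to $\mathbb R^n$ by Kirszbraun's theorem. The ballot $V(j,t)$ is the cell, in the grid of round $t$, that contains the prediction
\begin{equation}\label{eq:ballot}
\phi\big(k(t);k(j),\bar x_{k(j)}\big).
\end{equation}
If the winner of round $t$ is published and has center $\hat x$, the observer outputs $z_k=\phi(k;k(t),\hat x)$ for $k(t)\le k<k(t)+u$. If the rule stops, the rest of the epoch and the next $P$ epochs are skipped. Whenever no winner is available, $z_k=0$. This observer is causal.

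We use one property of the grids. A fixed ball of radius $r$ meets more than one cell with probability at most $2nr$ divided by the side.

\subsection{Privacy}

Let $y,y'$ satisfy \eqref{eq:adj}. Call epoch $i$ \emph{exposed} if
\[
b_i-\kappa_1Tu_i<k_0<b_{i+1}.
\]
If $i<i'$ are both exposed, then $b_{i+1}>b_{i'}-\kappa_1Tu_{i'}\ge b_{i'}/2$, so $u_{i+1}\ge u_{i'}/3$. Hence $(i'-i-1)Tu_{i'}/3\le b_{i'}-b_{i+1}<\kappa_1Tu_{i'}$, which gives $i'-i\le P$. There are therefore at most $P+1$ exposed epochs, and the rule stops in at most one of them.

Define $j_0$ in each epoch by $k_0=b_i+(j_0-T-1)u$. The predictions \eqref{eq:ballot} for $y$ and $y'$ coincide if $j<j_0$. For $j\ge j_0$, Assumptions \ref{as:growth} and \ref{as:pilot}(i), together with $\rho=\alpha^{-\kappa}$, show that they fall in different cells with probability at most
\begin{equation}\label{eq:split}
C\rho^{(t-j)u}\alpha^{(j-j_0)u}(\rho/\alpha)^u=C\alpha^{u(j-j_0-\kappa(t+1-j)-1)}.
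\end{equation}
In an exposed epoch, this is at most $C\alpha^{u_{\min}}$ whenever $j\notin W_t$. In an epoch with $b_i-k_0\ge\kappa_1Tu_i$, the exponent in \eqref{eq:split} is at least
\[
b_i-k_0-(2\kappa T+T+1)u_i\ge(b_i-k_0)/\kappa_1\ge u_{\min}
\]
for all $j$ and $t$. The integers $b_i-k_0$ are distinct, so these probabilities are summable over the epochs. In the epochs with $b_{i+1}\le k_0$, no ballot changes.

By a union bound, the following holds outside a set of grids of probability $C\alpha^{u_{\min}}$: the elections for $y$ and $y'$ are neighbors in the exposed epochs, and identical in all the others. Fix $u_{\min}$ so that this probability is at most $\delta/2$.

Condition on grids outside that set. Under the input $y$, replace the law of the transcript in each exposed epoch by the measure $\tilde{\mathcal P}$ of Proposition \ref{prop:stop}. This removes a total mass of at most $\delta/2$. Which epochs are skipped is determined by the earlier transcripts, and at most one exposed epoch ends in a stop. The resulting measure on sequences of transcripts is thus bounded by $e^{\epsilon_0+(P+1)\sigma}\le e^\epsilon$ times their law under $y'$. The output is a function of the grids and the transcripts. Averaging over the grids proves $(\epsilon,\delta)$-differential privacy.

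\subsection{Accuracy}

Here the constants may also depend on $x_0$. If $\nu>\alpha^{(2\kappa T+2)u_{\min}}$, then \eqref{eq:accuracy} is trivial for large $C_2$. Otherwise $\nu\le\alpha^{(2\kappa T+2)u}$ for every stride $u$. In the corresponding epoch, we also have $k(j)\ge(2\kappa_1-1)Tu\ge(2\kappa T+2)u$.

On a $\nu$-trajectory, a telescoping sum and Assumption \ref{as:growth} give $|x_k-\phi(k;l,x_l)|\le C\rho^{k-l}\nu$. With Assumption \ref{as:pilot}(ii), the distance from any prediction \eqref{eq:ballot} to $x_{k(t)}$ is at most
\[
C\rho^{(2T-1)u}\alpha^{(2\kappa T+2)u}=C\alpha^u(\alpha/\rho)^u.
\]
With probability at least $1-C\alpha^u$, all the ballots of the epoch therefore name the cell of the true state, and the election is unanimous.

Let $b_i\le k<b_{i+1}$. Suppose that this event occurs in epoch $i$ and in each of the (at most $P$) epochs $i'\ge1$ with $i-P\le i'<i$. Then epoch $i$ is not skipped, its transcript is complete, and $|z_k-x_k|\le C\rho^{u_i}(\alpha/\rho)^{u_i}=C\alpha^{u_i}$. Since $b_{i+1}\le(1+1/(2\kappa_1))b_i$ and $P+1\le3\kappa_1+2$, all these epochs start after time $k/7$. Their strides $u$ satisfy
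\[
\alpha^u\le C\big(\alpha^{k/(14\kappa_1T)}+\nu^{1/(2\kappa T+2)}\big)\le C(\alpha^{\theta k}+\nu^\theta).
\]
This proves \eqref{eq:accuracy} for $k\ge b_1$. Earlier times are covered by increasing $C_2$, and Theorem \ref{thm:upper} is proved. \qed

\section{Limits of All Causal Mechanisms}\label{sec:converse}

To prove Theorem \ref{thm:lower}, we blur the measured signal with a chain of deviations whose starting times are random and increasingly close together. We first show that a private observer is unlikely to react before the chain ends. We then show that the blurred signal no longer determines the state.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $0<\kappa'<\kappa''<\kappa$ and put $q=1+\kappa'$. Let $L\ge2$ be a Lipschitz constant of all the $f_k$ and $g_k$. Consider an $(\epsilon,\delta)$-differentially private observer that converges with an exponent larger than $\theta>0$. Let $M$ be the smallest positive integer such that
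\begin{equation}\label{eq:M}
q^{1-M}\ln L<\theta\kappa'\ln(1/\alpha).
\end{equation}
We will show that
\begin{equation}\label{eq:main}
1\le C\delta M\Sigma_M,\qquad\text{where }\Sigma_M=\sum_{l=0}^M(e^\epsilon/q)^l.
\end{equation}
The constants in this proof do not depend on $\delta$, $\theta$, $M$ or the observer. Limits are taken as $N\to\infty$, with $M$ fixed.

\emph{The chain.} Put $N_i=Nq^{1-i}$ for $1\le i\le M$. Let $k_0=0$, and let the increments $k_i-k_{i-1}$ be independent and uniform on the integers of $[\kappa'N_i,\kappa''N_i]$. The target time is $t=k_M$. Then $\kappa'N\le t\le CN$, and
\begin{equation}\label{eq:remaining}
t-k_i\ge\kappa'(N_{i+1}+\dots+N_M)=N_i-N_M.
\end{equation}
Let $\zeta^i_k=0$ for $k<k_{i-1}$. For $k\ge k_{i-1}$, let $\zeta^i_k$ be uniform on the centered cube of half-side $(K/m)\alpha^{k-k_{i-1}}$, independently over $i$ and $k$. Given a $0$-trajectory with output $y$, define $y^i=y+\zeta^1+\dots+\zeta^i$ for $0\le i\le M$. The signals $y^{i-1}$ and $y^i$ are adjacent.

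\emph{The observer rarely reacts.} Fix $x_0$. Let $\tau$ be the first time $k\ge\kappa'N$ at which $|z_k-x_k|>\alpha^{\theta k}$. Let $p_i(s)$ be the probability that $\tau=s$ under the input $y^i$, given the times $k_0,\dots,k_M$. For $i\ge1$ it depends only on $k_0,\dots,k_{i-1}$. Put $\eta_0=p_0$ and $\eta_i=(p_i-e^\epsilon p_{i-1})^+$. Privacy gives $\sum_s\eta_i(s)\le\delta$ for $i\ge1$. Convergence gives $\chi_N(x_0):=\sum_{s<\infty}\eta_0(s)\to0$.

Let $\iota(s)\ge1$ be the number of indices $1\le i\le M$ with $k_{i-1}\le s$. By causality,
\begin{equation}\label{eq:unroll}
p_M(s)=p_{\iota(s)}(s)\le\sum_{i=0}^{\iota(s)}e^{\epsilon(\iota(s)-i)}\eta_i(s).
\end{equation}
If $\iota(s)=l$ and $s\le t$, then $s\le k_l\le s+\kappa''N_l$. For $1\le i\le l$, given all the increments except $k_i-k_{i-1}$, the time $k_l$ is uniform on at least $cN_i$ integers when $N$ is large. Hence
\[
\Prob\big(\iota(s)=l,\ s\le t\ \big|\ k_0,\dots,k_{i-1}\big)\le CN_l/N_i=Cq^{i-l}.
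\]
The case $i=1$ gives the same bound for $i=0$, without conditioning. Sum \eqref{eq:unroll} over $s\le t$ and average over the times. Under the input $y^M$, we obtain
\[
\Prob(\tau\le t)\le C(\chi_N(x_0)+M\delta)\Sigma_M.
\]
Now integrate over $x_0$ with respect to the measure $\mu$ of Definition \ref{def:unpred}. By dominated convergence, for each $N$ there is a fixed choice of $k_1,\dots,k_M$ for which, under the input $y^M$,
\begin{equation}\label{eq:rare}
\int\Prob\big(|z_t-x_t|>\alpha^{\theta\kappa'N}\big)\,d\mu(x_0)\le C\delta M\Sigma_M+o(1).
\end{equation}

\emph{The state is hidden.} Take the pair $x,x'$ of Definition \ref{def:unpred} for the time $t+\lceil N_M\rceil$. Then $|x_t-x'_t|\ge cL^{-N_M-1}$, which by \eqref{eq:M} exceeds $2\alpha^{\theta\kappa'N}$ for large $N$. So no value of $z_t$ is within $\alpha^{\theta\kappa'N}$ of both states.

For $k_{i-1}\le k\le k_i$, \eqref{eq:remaining} shows that the outputs of $x$ and $x'$ differ by at most $C\rho^{-N_i}=C\alpha^{\kappa N_i}$. At that time, $\zeta^i_k$ is uniform on a cube of side at least $c\alpha^{\kappa''N_i}$. Given the pair, the laws of the two blurred signals up to time $t$ are therefore at total variation distance at most
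\[
C(t+1)\alpha^{(\kappa-\kappa'')N_M}=o(1).
\]
It follows that the two probabilities of an error larger than $\alpha^{\theta\kappa'N}$ sum to at least $1-o(1)$. Each of them is at most $C$ times the left-hand side of \eqref{eq:rare}. Letting $N\to\infty$ proves \eqref{eq:main}.

\emph{Conclusion.} For small $\delta$, \eqref{eq:main} forces $M\ge2$, and the minimality of $M$ gives $\theta\le Cq^{-M}$. If $\epsilon<\es$, choose $\kappa'$ such that $q>e^\epsilon$. Then $\Sigma_M\le C$, so $M\ge c/\delta$, which proves (i). If $\epsilon\ge\es$, then $\Sigma_M\le C(e^\epsilon/q)^M$, so $M\ge(1-o(1))\ln(1/\delta)/(\epsilon-\ln q)$ as $\delta\to0$. Choosing $\kappa'$ such that $\ln q>b(\epsilon-\ln q)$ proves (ii). The last assertion follows because $\Theta(\epsilon,0)\le\Theta(\epsilon,\delta)$ for all $\delta>0$.
\end{proof}

\section{Examples}\label{sec:examples}

In both cases of Corollary \ref{cor:threshold}, we verify Assumption \ref{as:growth} for every rate above $\rho$, and unpredictability for $\rho$ or for every rate in $(1,\rho)$. Since $\es$ is continuous in $\rho$, the corollary then follows from Remark \ref{rem:obs} and Theorems \ref{thm:upper} and \ref{thm:lower}.

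\subsection{Linear Systems}

Let $f_k(x)=Fx$, where $F$ has spectral radius $\rho>1$. Assumption \ref{as:growth} holds for every larger rate. An eigenvalue of modulus $\rho$ provides a real unit vector $\mathbf e$ with $c\rho^k\le|F^k\mathbf e|\le C\rho^k$ for all $k$. Let $x_0$ be uniform on the unit ball and let $x'_0=x_0+\rho^{-N}\mathbf e$. This pair satisfies Definition \ref{def:unpred}, with $\mu$ uniform on the ball of radius $2$.

For example, if $x_{k+1}=2x_k$, $y_k=x_k$ and $\alpha=1/4$, the critical budget is $\ln(3/2)$, whatever the value of $K$.

\subsection{Chaotic Systems}

Let $f$ be a $\mathcal C^2$ diffeomorphism of a compact submanifold of $\mathbb R^n$. Let $\mu$ be an ergodic measure of positive entropy, and let $\lambda$ be its smallest positive Lyapunov exponent. We show that the system is $\rho'$-unpredictable whenever $1<\rho'<e^\lambda$.

By \cite{LY}, there is a measurable partition $\mathcal W$, subordinate to the unstable manifolds, such that the entropy of $\mu$ equals the conditional entropy $H_\mu(\mathcal W\mid f\mathcal W)$. This would vanish if $\mathcal W$ were the partition into points modulo $\mu$. Draw $x$ from $\mu$, and draw $x'$ from the conditional measure on the element of $\mathcal W$ containing $x$. Then $x'$ has law $\mu$, and $x'\ne x$ with positive probability. Since the two points lie on the same unstable manifold, $\limsup_jj^{-1}\ln|f^{-j}x-f^{-j}x'|\le-\lambda$. For suitable $c$ and $C$, the event
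\[
|x-x'|\ge c,\qquad|f^{-j}x-f^{-j}x'|\le C(\rho')^{-j}\ \text{ for all }j\ge0
\]
therefore has positive probability. Conditionally on it, the initial states $f^{-N}x$ and $f^{-N}x'$ satisfy Definition \ref{def:unpred}.

Now consider case (b) of the corollary. Let $\psi$ be the logarithm of the derivative of $f$ along the unstable bundle, so that $\ln\rho=\max_\mu\int\psi\,d\mu$. For $s>0$, the equilibrium state $\mu_s$ of the H\"older function $s\psi$ is ergodic and has positive entropy \cite{Bowen}. Its only positive exponent is $\int\psi\,d\mu_s\ge\ln\rho-h_{\rm top}/s$, where $h_{\rm top}$ is the topological entropy. Letting $s\to\infty$ gives unpredictability for every rate in $(1,\rho)$.

Conversely, let $\rho'>\rho$. Averages of $\psi$ along long orbit segments in $\X$ are uniformly at most $\ln\rho+o(1)$. Hence some iterate $f^l$ expands distances in $\X$ that are smaller than some $r_0>0$ by a factor of at most $(\rho')^l$. A distance larger than $r_0$ can never grow by more than the factor $\operatorname{diam}(\X)/r_0$. This gives Assumption \ref{as:growth} with the rate $\rho'$.

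\subsection{Network and Epidemic Models}

The scalar blockmodel of \cite{LeNy} has $f(x)=x$ and $g(x)=1/(1+e^{-x})$. On $\X=[-\ln9,\ln9]$ we have $g'\ge0.09$, so the model is uniformly observable. Assumption \ref{as:growth} holds for every $\rho>1$, and so the third case of \eqref{eq:L} applies for every $\epsilon>0$. The privacy guarantee does not require the measurements to be consistent with $\X$.

For the discretized SIR model of \cite{LeNy}, with the parameter values used there, the Jacobian has induced $1$-norm at most $1.03$ on the invariant triangle of population fractions. With $\alpha=1/4$, this gives $\es<0.022$. If both the susceptible and the infectious fractions are measured, the third case of \eqref{eq:L} applies for $\epsilon\ge0.044$. Measuring only the infectious fraction does not give uniform observability near the disease-free states.

\section{Conclusion}

For geometrically decaying deviations and $\delta>0$, differential privacy does not force an error floor on the observer of a uniformly observable system with at most exponential growth. It limits the speed of convergence instead. For the linear and hyperbolic systems of Corollary \ref{cor:threshold}, this limit changes exactly at $\es=\ln(1+\ln\rho/\ln(1/\alpha))$.

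Our observer needs a bound on the disturbances, and its constants are large. It does not replace additive noise when the disturbances are comparable to $K$, and the results do not cover adjacency relations defined by an $\ell_p$ norm. The behavior at $\epsilon=\es$ is open, as is the gap between $\ln(1/\delta)$ and $\ln^2(1/\delta)$ for $\es<\epsilon\le2\es$.

\end{document}
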